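# Efficient estimators of the covariance matrix in multivariate nonparametric regression under one-sided smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohtaki (1990) proved that local residual estimators of the error covariance matrix are asymptotically normal, given normal errors and a bias condition. He verified the condition for regression functions with bounded derivatives of order $k=1$ or $2$. We allow the residuals to be selected by a pilot sample, and show that a bound on one side of these derivatives is then enough. Suppose that the design is well spread in $[0,1]^d$, the number of responses is fixed, the regression function is bounded, and the errors are i.i.d. with four moments. For $d<4k$ our estimator is asymptotically normal and equivalent to the one computed from the true errors. This covers monotone regression for $d\le3$ and convex regression for $d\le7$. On regular grids, no fixed weights have uniformly negligible bias when $d\ge4k-2$, and no estimator is uniformly root-$n$ consistent when $d\ge4k$. In the latter case the minimax rate is $n^{-(2k-1)/d-1/(2k+d)}$, up to a power of $\log n$.

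## 1. Introduction

Let $p$ responses be observed at design points $x_1,\dots,x_n\in[0,1]^d$ according to
$$y_i=\eta(x_i)+\varepsilon_i ,\tag{1.1}$$
where $\eta=(\eta_1,\dots,\eta_p)'$ is unknown and the errors are i.i.d. with mean $0$ and covariance matrix $\Sigma=[\sigma_{jl}]$. Both $p$ and $d$ are fixed. Stacking the rows gives $Y=H+E$. We study estimators of $\Sigma$ of the form
$$\hat\Sigma_V=\frac{Y'VY}{\operatorname{tr}V},\qquad\text{with }\ \nu_V=\frac{(\operatorname{tr}V)^2}{\operatorname{tr}V^2}\ \text{ degrees of freedom.}\tag{1.2}$$

Ohtaki [19] built a nonrandom $V$ from $n_K$ local prediction residuals, whose means we denote by $\xi_i$. His Theorem 5.2 states that $\nu_V^{1/2}(\hat\Sigma_V-\Sigma)$ is asymptotically normal if the errors are normal, the weights are regular, and
$$\textstyle\sum_i\xi_i'\xi_i=o(n_K^{1/2}).\tag{1.3}$$
His Corollaries 5.3 and 5.4 verify (1.3) when $\eta$ has bounded derivatives of order $k=1$ or $k=2$. On a regular grid with $n_K\asymp n$ they apply for $d<4k$.

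Estimation under such two-sided smoothness is now well understood. For efficiency and rates see Hall and Marron [11], Spokoiny [22], Munk et al. [18], Wang et al. [23] and Cai et al. [4]. The minimax rate on a grid is $n^{-1/2}+n^{-2k/d}$. Random designs are treated by Shen et al. [21], Aronow and Lopatto [2] and Dobriban et al. [6], again for Hölder classes.

Less is known when the derivatives are bounded on one side only, so that jumps or kinks may occur anywhere. Meyer and Woodroofe [17] treated monotone regression with $d=1$. In higher dimensions, the usual bound for a residual mean square involves the squared risk of estimating $\eta$. Up to logarithms, this risk is $n^{-1/d}$ for monotone functions with $d\ge2$ [12] and $n^{-4/(d+4)}$ for convex functions [13]. Padilla's total variation bound [20] also gives $n^{-1/d}$ in the monotone case. These bounds are $o(n^{-1/2})$ in no dimension $d\ge2$ for monotone functions, and only for $d\le3$ for convex functions.

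We show that Ohtaki's conclusion holds for one-sided classes in the whole range $d<4k$, with $\nu_V/n\to1$ and without normality, provided that the design is well spread. We also determine the minimax exponent outside this range for designs that are in addition separated. For bounded functions on a regular grid the results are as follows; to our knowledge they are new.

| Class | Every nonrandom $V$ has worst-case bias at least $cn^{-1/2}$ | Our estimator is efficient | Minimax rate for larger $d$, up to logarithms |
|---|---|---|---|
| monotone ($k=1$) | $d\ge2$ | $d\le3$ | $n^{-1/d-1/(d+2)}$ |
| convex ($k=2$) | $d\ge6$ | $d\le7$ | $n^{-3/d-1/(d+4)}$ |

Our estimator discards the regions that look roughest in a small pilot sample. Its ingredients have precedents. Selecting homogeneous blocks is a familiar heuristic in image processing [1]. Sample splitting for variance estimation was used by Fan et al. [8]. Bounding a shape-restricted function by local averages underlies the confidence bands of Dümbgen [7].

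Section 2 defines the estimators. Section 3 bounds their biases, and Section 4 compares them with the estimator based on the true errors. Section 5 extends Ohtaki's theorem and gives the main result, Theorem 5.2. Section 6 contains the lower bounds, which rest on a representation proved in the Appendix.

## 2. A class of estimators

Fix a set of indices, called the *pilot*, without looking at the responses. We allow in (1.2) any nonzero non-negative definite $V$ that is a function of the design and the pilot responses, and whose rows and columns vanish at the pilot indices.

**Example 2.1 (fixed weights).** An empty pilot gives all nonrandom $V$, including those of [19].

Throughout, $k\in\{1,2\}$, and $\mathcal P$ is the space of polynomials of degree less than $k$. All cubes have sides parallel to the axes. For a cube $Q$, we write $sQ$ for the closed concentric cube with $s$ times its side.

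**Example 2.2 (screened estimator).** Let $t=t_n$ be a tuning number, and put $J=\lceil n^{1/(2k+d)}\rceil$ and $\rho=1/J$. Partition $[0,1]^d$ into $J^d$ *blocks* of side $\rho$. Call a block *interior* if it lies in $[1/t,1-1/t]^d$.

1. If a block $B$ contains $n_B$ design points, assign $\lceil n_B/t\rceil$ of them to the pilot. Let $\bar x_B$, $\bar y_B$ and $\bar\varepsilon_B$ be the means over these points.

2. For each interior block $Q$ compute
$$\hat D_Q=\sum_{j=1}^p\ \min_{P\in\mathcal P}\ \max_{B\subset7Q}|\bar y_{B,j}-P(\bar x_B)|.\tag{2.1}$$
Discard the $\lfloor J^d/t\rfloor$ interior blocks with the largest values, breaking ties in a fixed order. Retain the other interior blocks.

3. Divide each retained block into $b^d$ equal cubic *cells*, where $b=\lceil\rho n^{1/d}/t\rceil$. In each cell, fit a member of $\mathcal P$ to each response by least squares, using the non-pilot observations.

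Let $\Pi Y$ be the matrix of residuals from step 3, with zero rows for the observations not used there. Then $\Pi$ is an orthogonal projection determined by the design and the pilot. We put
$$\hat\Sigma=Y'\Pi Y/\nu,\qquad \nu=\operatorname{tr}\Pi=\nu_\Pi .\tag{2.2}$$
Step 3 is a near-replicate estimator in the spirit of Daniel and Wood [5].

## 3. Upper bounds for biases

Let $\mathcal C_1$ be the class of functions that are nondecreasing in each coordinate, and $\mathcal C_2$ the class of convex functions. Both satisfy $\mathcal C_k+\mathcal P=\mathcal C_k$. With $\pi_1(x)=\sum_jx_j$ and $\pi_2(x)=\sum_jx_j^2$, define on $[0,1]^d$
$$\mathcal F_k(L)=\{f:\ |f|\le L,\ \ f+L\pi_k\in\mathcal C_k\}.$$
For $L$ large enough, $\mathcal F_k(L)$ contains any given function with bounded derivatives of order $k$. It also contains every member of $\mathcal C_k$ bounded by $L$.

**Condition 1.** For each $j$, either $\eta_j$ or $-\eta_j$ belongs to $\mathcal F_k(L)$.

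**Condition 2.** $\mathbb E\|\varepsilon_1\|^4\le M$.

**Condition 3.** For some $A=A_n\ge1$, every cube of side $n^{-1/d}$ contains at most $A$ design points, and every block contains at least $n\rho^d/A$. Moreover $t=n^{o(1)}$ and $t\ge C_0A$, where $C_0=C_0(d)\ge8d+8$ is fixed in Section 4.

**Remark 3.1.** Regular grids satisfy the requirements on the design with $A$ bounded. By binomial tail bounds, an i.i.d. design with density bounded above and away from zero satisfies them almost surely for large $n$, with $A=\log n$. In both cases one may take $t=(\log n)^2$. The estimator uses neither $L$ nor the signs in Condition 1.

The letters $C,c$ denote positive constants depending only on $p,d,L,M$. Inequalities are asserted for all large $n$, uniformly in $\eta$ and in the error law. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and put
$$r_n=n^{-(2k-1)/d-1/(2k+d)},\qquad \omega(f;R)=\inf_{P\in\mathcal P}\sup_R|f-P| .$$
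Note that $\omega(\pi_k;R)\le Cs^k$ for a cube $R$ of side $s$.

**Lemma 3.1.** *Let $R$ be a cube of side $s$, and let $0<\beta\le1$ and $0<w\le\beta/(8d)$. Suppose that $f\in\mathcal C_k$ and $|f|\le\Gamma$ on $(1+2\beta)R$. Let $q$ range over those cubes of a lattice partition of mesh $ws$ that lie in $R$. Then*
$$\max_q\omega(f;7q)\le C\Gamma\beta^{-1}w^{k-1},\qquad\sum_q\omega(f;7q)\le C\Gamma\beta^{-1}w^{k-d}.$$

*Proof.* By scaling we may take $s=\Gamma=1$. Let $z$ be the centre of $q$, and put $r=4dw\le\beta/2$.

Let $k=1$ and $\mathbf 1=(1,\dots,1)'$. Then
$$\omega(f;7q)\le f(z+r\mathbf 1)-f(z-r\mathbf 1)\le2.$$
The centres split into at most $Cw^{1-d}$ arithmetic progressions with step $2r\mathbf 1$. Along each progression these differences telescope to at most $2$.

Let $k=2$. Subtract from $f$ a supporting affine function at $z$. The result is convex and non-negative, and it vanishes at $z$. The cube $7q$ lies in the convex hull of the points $z\pm re_j$, where the $e_j$ are the coordinate vectors. Hence
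$$\omega(f;7q)\le\sum_{j=1}^d\{f(z+re_j)-2f(z)+f(z-re_j)\}.$$
By convexity, the slopes of $f$ along coordinate lines are at most $4/\beta$ in absolute value on $(1+\beta)R$. So the $j$th term is at most $8r/\beta$. By telescoping, so is its sum along any progression of centres with step $re_j$. The centres split into at most $Cw^{1-d}$ such progressions. ∎

The next lemma shows that a bounded number of averages controls $f$ everywhere in a neighbourhood.

**Lemma 3.2.** *Let $f\in\mathcal C_k$, and let $Q$ be a block with $7Q\subset[0,1]^d$. Suppose that the mean of $f$ over the pilot points of $B$ lies in $[-\Gamma,\Gamma]$ for every block $B\subset7Q$. Then $|f|\le3\Gamma$ on $3Q$.*

*Proof.* For $k=1$, every value of $f$ on $3Q$ lies between its means over $Q-2\rho\mathbf 1$ and $Q+2\rho\mathbf 1$.

For $k=2$, place the origin at the centre of $Q$. Jensen's inequality gives $f(\bar x_B)\le\Gamma$. For every vector $u$, some corner block $B$ of $7Q$ satisfies $u'\bar x_B\ge\frac52\rho\sum_j|u_j|$. Thus the convex hull of the $\bar x_B$ contains $5Q$, and $f\le\Gamma$ there. Some pilot point $x_0\in Q$ has $f(x_0)\ge-\Gamma$. If $x\in3Q$, then $2x_0-x\in5Q$, so
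$$f(x)\ge2f(x_0)-f(2x_0-x)\ge-3\Gamma.\qquad∎$$

**Theorem 3.1.** *Under Conditions 1–3, for every $d$,*
$$\mathbb E\operatorname{tr}(H'\Pi H)\le Ct^8\,n\,r_n .\tag{3.1}$$

*Proof.* Sums over $Q$ run over the interior blocks. Put $e_Q=\max_{B\subset7Q}\|\bar\varepsilon_B\|$. Every block has at least $n\rho^d/(At)$ pilot points, and $n\rho^{2k+d}\ge c$. Therefore
$$\mathbb Ee_Q^2\le CAt/(n\rho^d)\le Ct^2\rho^{2k}.\tag{3.2}$$
Let $D_Q$ be the value of (2.1) when the errors are set to zero. The members of $\mathcal P$ are affine, so
$$|\hat D_Q-D_Q|\le pe_Q,\qquad D_Q\le\sum_j\omega(\eta_j;7Q).$$
Write $\pm\eta_j=f_j-L\pi_k$, with $f_j\in\mathcal C_k$ and $|f_j|\le C$. Lemma 3.1, with $R=[1/t,1-1/t]^d$ and $\beta=1/t$, gives $\rho^d\sum_QD_Q\le Ct\rho^k$.

Let $\lambda$ be the largest $\hat D_Q$ among the retained blocks. More than $J^d/t$ interior blocks have $\hat D_Q\ge\lambda$. Hence $\lambda\le t\rho^d\sum_Q\hat D_Q$, and by (3.2)
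$$\mathbb E\lambda^2\le Ct^4\rho^{2k}.\tag{3.3}$$

Put $\Gamma_Q=\lambda+e_Q+\rho^k$, and let $Q$ be retained. Then $D_Q\le C\Gamma_Q$. Since $\omega(\pi_k;7Q)\le C\rho^k$, there is $P\in\mathcal P$ such that the pilot means of $f_j-P$ over all blocks in $7Q$ are at most $C\Gamma_Q$ in absolute value. By Lemma 3.2, $|f_j-P|\le C\Gamma_Q$ on $3Q$.

Apply Lemma 3.1 again, now to $f_j-P$ with $R=Q$, $\beta=1$ and $w=1/b\to0$. Multiply its two bounds, and use $\omega(\pi_k;q)\le C(\rho/b)^k$. For the cells $q$ of $Q$ this yields
$$\sum_{q\subset Q}\omega(\eta_j;q)^2\le C\Gamma_Q^2\,b^{d-2k+1}.$$

A cell has side $\rho/b\ge n^{-1/d}$, so it contains at most $CAn(\rho/b)^d$ design points. The residual sum of squares of $\eta_j$ in $q$ is at most this number times $\omega(\eta_j;q)^2$. Thus
$$\operatorname{tr}(H'\Pi H)\le CAn\,b^{1-2k}\rho^d\sum_Q\Gamma_Q^2 .$$
By (3.2), (3.3), $A\le t$ and $b\ge\rho n^{1/d}/t$, the expectation is at most $Ct^{2k+4}\,n\,\rho\,n^{-(2k-1)/d}$. This proves (3.1). ∎

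## 4. Efficiency

We compare $\hat\Sigma$ with $\Sigma^*=E'E/n$. For normal errors, $\Sigma^*$ is the maximum likelihood estimator when $\eta$ is known.

**Lemma 4.1.** *Under Condition 3, $n-\nu\le C_1An/t$, where $C_1$ depends only on $d$.*

*Proof.* The pilot has at most $n/t+J^d\le2n/t$ points. At most $(4d+1)J^d/t$ blocks are not retained, and each contains at most $2^dAn\rho^d$ points. There are at most $(Jb)^d\le2^dn/t^d$ cells, and each costs at most $d+1$ degrees of freedom. ∎

We take $C_0\ge2C_1$, so that $\nu\ge n/2$.

**Theorem 4.1.** *Under Conditions 1–3, for every $d$,*
$$\mathbb E\|\hat\Sigma-\Sigma^*\|\le C\Big\{\Big(\frac A{tn}\Big)^{1/2}+t^8r_n\Big\}.\tag{4.1}$$

*Proof.* For symmetric $W$ put $U(W)=E'WE-(\operatorname{tr}W)\Sigma$. If $W$ is nonrandom, the contributions of distinct unordered pairs of indices are uncorrelated, and so
$$\mathbb E\|U(W)\|^2\le C\operatorname{tr}W^2.\tag{4.2}$$
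Let $I_0$ be the diagonal projection on the non-pilot indices. Then
$$\hat\Sigma-\Sigma^*=\Big(\frac1\nu-\frac1n\Big)U(I)-\frac{U(I-I_0)+U(I_0-\Pi)}{\nu}+\frac{H'\Pi E+E'\Pi H+H'\Pi H}{\nu}.$$
Both $I-I_0$ and $I_0-\Pi$ are projections of rank at most $n-\nu$. The first is nonrandom. The second acts only on the non-pilot errors, so (4.2) applies to it conditionally on the pilot. By Lemma 4.1, the first two terms have expected norm at most $C\{A/(tn)\}^{1/2}$.

Conditioning on the pilot also gives $\mathbb E\|H'\Pi E\|^2\le C\,\mathbb E\operatorname{tr}(H'\Pi H)$. By Theorem 3.1, the last term has expected norm at most $C(t^8r_n+n^{-1})$. ∎

## 5. Asymptotic properties

We first extend Ohtaki's theorem to the class of Section 2, for arbitrary designs. This step uses the standard martingale argument for quadratic forms; compare [3] for the scalar case. Let $\kappa_{jlj'l'}$ denote the fourth cumulants of $\varepsilon_1$, and $\lambda_1(V)$ the largest eigenvalue of $V=[v_{ij}]$.

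**Theorem 5.1.** *Let the error law be fixed, with finite fourth moments, and let $V$ be as in Section 2. Suppose that, in probability and for a constant $\vartheta$,*
$$\frac{\lambda_1(V)^2}{\operatorname{tr}V^2}\to0,\qquad\frac{\operatorname{tr}(H'VH)}{(\operatorname{tr}V^2)^{1/2}}\to0,\qquad\frac{\sum_iv_{ii}^2}{\operatorname{tr}V^2}\to\vartheta.\tag{5.1}$$
*Then $\nu_V^{1/2}(\hat\Sigma_V-\Sigma)$ is asymptotically normal with mean $0$. The limiting covariance of its $(j,l)$ and $(j',l')$ elements is*
$$\sigma_{jj'}\sigma_{ll'}+\sigma_{jl'}\sigma_{lj'}+\vartheta\kappa_{jlj'l'}.\tag{5.2}$$
*For normal errors the third condition in (5.1) is unnecessary.*

*Proof.* Pass to subsequences along which (5.1) holds almost surely, and condition on the pilot. We may then suppose that $V$ is nonrandom and $\operatorname{tr}V^2=1$. The statistic equals $U(V)+H'VE+E'VH+H'VH$. The last three terms are negligible, because $\mathbb E\|H'VE\|^2\le C\lambda_1(V)\operatorname{tr}(H'VH)$.

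Let $S$ be symmetric, and put $s_i=\sum_{j<i}v_{ij}\varepsilon_j$. Then
$$\operatorname{tr}\{SU(V)\}=\sum_i\{v_{ii}(\varepsilon_i'S\varepsilon_i-\operatorname{tr}S\Sigma)+2\varepsilon_i'Ss_i\}$$
is a sum of martingale differences. Its variance tends to
$$\vartheta\operatorname{Var}(\varepsilon_1'S\varepsilon_1)+2(1-\vartheta)\operatorname{tr}(S\Sigma)^2,$$
in agreement with (5.2). For normal errors it equals $2\operatorname{tr}(S\Sigma)^2$ for every $V$.

Let $T$ be the strictly lower triangular part of $V$. The sum of the conditional variances differs from its mean by a linear form with variance $O(\lambda_1(T'T))$ and a quadratic form with variance $O(\operatorname{tr}(T'T)^2)$. Triangular truncation is bounded in the Schatten 4-norm [9, Chapter III]; that is, $\operatorname{tr}(T'T)^2\le C\operatorname{tr}V^4$. Since $\operatorname{tr}V^4\le\lambda_1(V)^2$, both variances tend to $0$.

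The diagonal terms satisfy Lindeberg's condition because $\max_iv_{ii}\to0$. The fourth moments of the other terms sum to $O(\sum_i(\sum_jv_{ij}^2)^2)=O(\lambda_1(V)^2)$. The martingale central limit theorem [10, Corollary 3.1] completes the proof. ∎

**Remark 5.1.** Ohtaki's weights satisfy $\operatorname{rank}V\le n_K$ and $\operatorname{tr}(H'VH)\le\sum_i\xi_i'\xi_i$. His regularity conditions give $\operatorname{tr}V\asymp n_K$ and $\lambda_1(V)=o(n_K^{1/2})$. As $\operatorname{tr}V^2\ge(\operatorname{tr}V)^2/n_K$, Theorem 5.1 contains [19, Theorem 5.2].

The gain from a random $V$ is that the bias condition can be met on the whole of $\mathcal F_k(L)$. This is the main result.

**Theorem 5.2.** *Suppose that Conditions 1–3 hold, that $t/A\to\infty$, and that $d<4k$. Then $\nu/n\to1$ and*
$$n^{1/2}\,\mathbb E\|\hat\Sigma-\Sigma^*\|\to0,$$
*uniformly over $\eta$ and the error law. For a fixed error law and any sequence of such $\eta$, the matrix $\nu^{1/2}(\hat\Sigma-\Sigma)$ is asymptotically normal with mean $0$ and covariances (5.2), where $\vartheta=1$.*

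*Proof.* The exponent $(2k-1)/d+1/(2k+d)$ decreases in $d$. It equals $8/15$ at $(k,d)=(1,3)$ and $40/77$ at $(2,7)$. Both values exceed $1/2$, so $t^8r_n=o(n^{-1/2})$. The first two assertions follow from Lemma 4.1 and Theorem 4.1. The last then follows from the central limit theorem for $\Sigma^*$. ∎

The limiting covariances can be estimated, so the theorem yields confidence regions without normality.

**Corollary 5.1.** *In Theorem 5.2, fix the error law and let $\hat\varepsilon_i'$ be the rows of $\Pi Y$. Then $\nu^{-1}\sum_i\hat\varepsilon_{ij}\hat\varepsilon_{il}\hat\varepsilon_{ij'}\hat\varepsilon_{il'}$ converges in probability to the corresponding fourth moment of $\varepsilon_1$.*

*Proof.* We have $\Pi Y-I_0E=\Pi H-(I_0-\Pi)E$. The fourth powers of the row norms of $\Pi H$ sum to at most $\{\operatorname{tr}(H'\Pi H)\}^2=o_P(n)$. Given the pilot, the $i$th row of $(I_0-\Pi)E$ has fourth moment at most $C(I_0-\Pi)_{ii}$, and these numbers sum to $o(n)$. Now apply Hölder's inequality and the law of large numbers. ∎

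## 6. Lower bounds

In this section the design is separated, and constants may also depend on the number $a$ below.

**Condition 4.** For a fixed $a\in(0,1]$, $\|x_i-x_j\|\ge h:=an^{-1/d}$ whenever $i\ne j$.

The bounds already hold on the smaller class $\mathcal C_k(L)=\{f\in\mathcal C_k:|f|\le L\}$. We take $p=1$. The general case follows by letting the other responses be independent pure noise.

For a function $f$, write $\mathbf f=(f(x_1),\dots,f(x_n))'$. For smooth $f$, the notation $D^kf\ge-s$ means that all first partial derivatives (if $k=1$), or all eigenvalues of the Hessian (if $k=2$), are at least $-s$. The norm of a signed measure is its total variation. The next lemma is proved in the Appendix.

**Lemma 6.1.** *Suppose that Condition 4 holds and $1\le m\le1/h$. There are at most $C(mh)^{-d}$ open cubes $W_v$ of side $2mh$, with no point in more than $2^d$ of them, that have the following property. For each $v$ there is a signed measure $\mu_v$ on a family of smooth functions $f$ supported in $W_v$, such that*
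$$\|\mu_v\|\le Cm,\qquad|f|\le Cm^{k-1},\qquad D^kf\ge-\frac{C}{mh^k},\tag{6.1}$$
$$\sum_v\int\mathbf f\mathbf f'\,d\mu_v(f)=I_n.\tag{6.2}$$

We begin with fixed weights. If $\operatorname{tr}V=1$, the bias of $Y'VY$ is $H'VH$.

**Theorem 6.1.** *Under Condition 4, every nonrandom symmetric $V$ with $\operatorname{tr}V=1$ satisfies*
$$\sup_{\eta\in\mathcal C_k(L)}|H'VH|\ge c\,n^{-(2k-1)/d}.$$

*Proof.* Take $m=1/h$. By (6.2), $\sum_v\int\mathbf f'V\mathbf f\,d\mu_v=1$, while $\sum_v\|\mu_v\|\le C/h$. Hence some $f$ has $|\mathbf f'V\mathbf f|\ge ch$.

Let $\theta=c_1h^{k-1}$ with $c_1$ small. By (6.1), the functions $L\pi_k/(2d)+j\theta f$, $j=0,1,2$, lie in $\mathcal C_k(L)$. The second difference in $j$ of their biases is $2\theta^2\mathbf f'V\mathbf f$. So one of the three biases is at least $ch^{2k-1}$ in absolute value. ∎

Suppose that $d\ge4k-2$ and Condition 4 holds. By Remark 5.1 and Theorem 6.1, Ohtaki's hypotheses can then hold uniformly on $\mathcal C_k(L)$ only if $\nu_V\le n_K=o(n)$. We now turn to arbitrary estimators.

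**Theorem 6.2.** *Under Condition 4, with $N(0,\sigma^2)$ errors,*
$$\liminf_{n\to\infty}\ \inf_{\hat\sigma^2}\ \sup_{\eta\in\mathcal C_k(L),\ 1\le\sigma^2\le2}\Pr\{|\hat\sigma^2-\sigma^2|\ge c\,r_n(\log n)^{-5}\}\ge\tfrac12 .$$

The proof uses the duality between moment matching and polynomial inequalities, as in Lepski et al. [16]. It trades Gaussian variance for compound Poisson jumps, as Jacod and Reiss [14] did for volatility. Here the jumps are the functions of Lemma 6.1.

*Proof.* With small constants $c_1,c_2$, put
$$\ell=\lceil\log n\rceil,\qquad m=h^{-2k/(2k+d)},\qquad\tau=\frac{c_1mh^k}{\ell},\qquad\delta=\frac{c_2\tau^2}{m\ell^3}.$$
Then $\delta\asymp mh^{2k}\ell^{-5}\asymp r_n(\log n)^{-5}$. Each $W_v$ contains at most $Cm^d$ design points, so every function in Lemma 6.1 satisfies
$$\tau\|\mathbf f\|\le Cc_1m^{k+d/2}h^k/\ell\le1.\tag{6.3}$$

*The priors.* For a polynomial $P$ of degree at most $\ell$, Markov's inequality on $[0,\tau]$ states that $\sup|P'|\le2\ell^2\tau^{-1}\sup|P|$. Apply it twice, and then use the Hahn–Banach and Riesz theorems. This gives a signed measure $\gamma$ on $[0,\tau]$ with
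$$\int P\,d\gamma=\tfrac12P''(0)\quad(\deg P\le\ell),\qquad\|\gamma\|\le2\ell^4/\tau^2.\tag{6.4}$$

Consider the signed measure $\delta\,\mu_v(df)\,\gamma(d\theta)$ on triples $(v,f,\theta)$. Draw a Poisson process whose intensity is either its positive part or its negative part, and set
$$\eta=\frac{L}{2d}\pi_k+\sum\theta f,$$
where the sum is over the points of the process. This defines two priors.

For small $c_2$, the expected number of points with a given $v$ is at most $\delta\|\mu_v\|\|\gamma\|\le\ell$. Hence, with probability at least $1-Cne^{-8\ell}$, no $v$ receives more than $10\ell$ points. On this event (6.1) gives
$$\Big|\sum\theta f\Big|\le Cc_1(mh)^k\le Cc_1,\qquad D^k\sum\theta f\ge-Cc_1 .$$
So for small $c_1$, both priors give $\mathcal C_k(L)$ probability $1-o(1)$.

*The laws of the data.* Let $\Lambda_+$ and $\Lambda_-$ be the images of the two intensities under $(v,f,\theta)\mapsto\theta\mathbf f\in\mathbb R^n$, and put $\Lambda=\Lambda_+-\Lambda_-$. By (6.4), $\Lambda(\mathbb R^n)=0$.

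Let $\phi_s$ be the density of $N_n(0,sI)$, where $s\ge1$. The $j$th Hermite polynomial has second moment $j!$ under $N(0,1)$, and therefore
$$\|\partial_\theta^j\,\phi_s(\cdot-\theta\mathbf f)\|_{L^1}\le\|\mathbf f\|^j\sqrt{j!}.$$
Expand in $\theta$ to order $\ell$. By (6.3) and (6.4),
$$\Big\|\int\phi_s(\cdot-\theta\mathbf f)\,\gamma(d\theta)-\tfrac12\mathbf f'(\nabla^2\phi_s)\mathbf f\Big\|_{L^1}\le\frac{\|\gamma\|}{\sqrt{(\ell+1)!}} .$$
Integrate with respect to $\delta\mu_v$, sum over $v$, and use (6.2). With $\Delta$ the Laplacian on $\mathbb R^n$, we obtain
$$\Big\|\Lambda*\phi_s-\frac\delta2\Delta\phi_s\Big\|_{L^1}\le\frac{Cn\ell}{\sqrt{(\ell+1)!}}\to0,\tag{6.5}$$
uniformly in $s\ge1$.

For $0\le\alpha\le1$, let $G_\alpha$ be the compound Poisson law with intensity $\alpha\Lambda_++(1-\alpha)\Lambda_-$. Put $g_\alpha=G_\alpha*\phi_{1+(1-\alpha)\delta}$. Differentiating the convolution exponential gives $\partial_\alpha G_\alpha=G_\alpha*\Lambda$, because $\Lambda$ has mass zero. Also $\partial_s\phi_s=\frac12\Delta\phi_s$. Hence
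$$\partial_\alpha g_\alpha=G_\alpha*\Big(\Lambda*\phi_s-\frac\delta2\Delta\phi_s\Big),\qquad s=1+(1-\alpha)\delta,$$
and (6.5) yields $\|g_1-g_0\|_{L^1}\to0$.

Up to a common known shift, $g_1$ is the density of the data under the first prior with $\sigma^2=1$. Likewise $g_0$ is their density under the second prior with $\sigma^2=1+\delta$. For any estimator, the two probabilities of an error of at least $\delta/2$ therefore sum to at least $1-o(1)$. Restricting the priors to $\mathcal C_k(L)$ changes each probability by $o(1)$. ∎

**Corollary 6.1.** *Suppose that the design satisfies Condition 4, and the requirements of Condition 3 with $A$ bounded, as a regular grid does. Let $R_n$ be the minimax value of $\mathbb E\|\tilde\Sigma-\Sigma\|$ over all estimators $\tilde\Sigma$, for normal errors with $I\le\Sigma\le2I$ and with all $\eta_j$ in $\mathcal C_k(L)$, or all in $\mathcal F_k(L)$. Then*
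$$c\{n^{-1/2}+r_n(\log n)^{-5}\}\le R_n\le C\{n^{-1/2}+r_n\},$$
*where $C$ may depend on the bound for $A$. A uniformly root-$n$ consistent estimator exists if and only if $d<4k$.*

*Proof.* For the upper bound, use Theorem 4.1 with a constant $t$, together with (4.2). For the lower bound, combine Theorem 6.2 with the parametric bound $cn^{-1/2}$ at $\eta=0$. Finally, $r_n=o(n^{-1/2})$ for $d<4k$, whereas $r_n\ge n^{-1/2+1/(12k)}$ for $d\ge4k$. ∎

**Remark 6.1.** At $d=4k$, two-sided smoothness still permits root-$n$ consistency on a grid, while one-sided smoothness does not. We have not determined the exact logarithmic factor for $d\ge4k$. The lower bounds do not cover random designs, which are not separated.

## Appendix. A representation of the identity matrix

*Proof of Lemma 6.1.* We use the coordinates $z=x/h$, in which the design points $z_i$ are at mutual distance at least $1$. Let $\psi$ be the $(2d-1)$th derivative of a smooth function supported in $(-\frac12,\frac12)$, scaled so that $\int\psi^2=1$. Put $\Psi(s)=\int\psi(s+y)\psi(y)\,dy$. Then $\Psi(0)=1$, $\Psi$ is supported in $(-1,1)$, and $\Psi$ is orthogonal to all polynomials of degree at most $2d-2$.

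We first choose a random vector $u$ and a random function $\zeta$ such that
$$\mathbb E\big[\zeta(z_i)\zeta(z_j)\,\Psi(u'(z_i-z_j))\big]=\delta_{ij},\tag{A.1}$$
where $\delta_{ij}$ is the Kronecker delta.

For $k=1$, take $u=\mathbf 1$ and $\zeta(z)=\sum_i\zeta_i\chi_0(z-z_i)$. Here the $\zeta_i$ are independent symmetric signs, and $\chi_0$ is a smooth function with $\chi_0(0)=1$ and support in the open ball of radius $\frac12$. Then $\zeta$ and its gradient are bounded by $C$, and (A.1) holds.

For $k=2$, take $\zeta\equiv1$, and let $u$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2d+1}$. If $\|w\|\ge1$, the density of $u'w$ on $[-1,1]$ is proportional to $(1-s^2/\|w\|^2)^{d-1}$. This is a polynomial of degree $2d-2$, so (A.1) holds. The device is a form of the classical decomposition into plane waves [15].

Next let $F$ be a smooth function on $\mathbb R$ that vanishes on $(-\infty,-1]$. Choose it so that $F^{(k)}$ is non-negative, is supported in $[-1,1]$, and exceeds a sufficiently large constant on $[-\frac12,\frac12]$. For $y\in\mathbb R$ and $\varsigma\in\{-1,0,1\}$, put
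$$\Phi(z)=F(u'z-y)+\varsigma\,\psi(u'z-y)\,\zeta(z).$$
Then $D^k\Phi\ge0$, since the $k$th derivatives of the first term dominate those of the second.

Finally take a smooth $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_{v\in\mathbb Z^d}\chi(z-v)^2=1$. For $v\in\{0,\dots,\lceil1/(mh)\rceil\}^d$ define
$$W_v=mh\{v+(-1,1)^d\},\qquad f(x)=\chi(z/m-v)\,\Phi(z).$$
Let $\mu_v$ be obtained from the law of $(u,\zeta)$, Lebesgue measure on $\{y:|y-mu'v|\le2dm\}$, and the weights $\frac12,-1,\frac12$ on $\varsigma=-1,0,1$. Then $\|\mu_v\|\le8dm$.

On $W_v$ we have $|u'(z-mv)|\le dm$. Thus $|\Phi|\le Cm^{k-1}$ there, and $\|\nabla_z\Phi\|\le C$. Differentiate $f$ $k$ times in $z$. The term in which all derivatives fall on $\Phi$ is non-negative (non-negative definite if $k=2$), and every other term is bounded by $C/m$. Returning to the coordinates $x$ gives (6.1).

The weights on $\varsigma$ have moments $0,0,1$ of orders $0,1,2$. Summing $f(x_i)f(x_j)$ against them therefore removes every term containing $F$. The range of $y$ includes all values for which $\psi(u'z-y)\ne0$ somewhere on $W_v$. By (A.1),
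$$\int f(x_i)f(x_j)\,d\mu_v=\chi(z_i/m-v)^2\,\delta_{ij}.$$
Summing over $v$ gives (6.2). ∎

## References

[1] A. Amer and E. Dubois, Fast and reliable structure-oriented video noise estimation, *IEEE Trans. Circuits Syst. Video Technol.* 15 (2005), 113–118.

[2] P. M. Aronow and P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170 (2026).

[3] R. J. Bhansali, L. Giraitis and P. S. Kokoszka, Convergence of quadratic forms with nonvanishing diagonal, *Statist. Probab. Lett.* 77 (2007), 726–734.

[4] T. T. Cai, M. Levine and L. Wang, Variance function estimation in multivariate nonparametric regression with fixed design, *J. Multivariate Anal.* 100 (2009), 126–136.

[5] C. Daniel and F. S. Wood, *Fitting Equations to Data*, 2nd ed., Wiley, 1980.

[6] E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang, Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, arXiv:2609.08783 (2026).

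[7] L. Dümbgen, Optimal confidence bands for shape-restricted curves, *Bernoulli* 9 (2003), 423–449.

[8] J. Fan, S. Guo and N. Hao, Variance estimation using refitted cross-validation in ultrahigh dimensional regression, *J. Roy. Statist. Soc. B* 74 (2012), 37–65.

[9] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, Amer. Math. Soc., 1970.

[10] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[11] P. Hall and J. S. Marron, On variance estimation in nonparametric regression, *Biometrika* 77 (1990), 415–419.

[12] Q. Han, T. Wang, S. Chatterjee and R. J. Samworth, Isotonic regression in general dimensions, *Ann. Statist.* 47 (2019), 2440–2471.

[13] Q. Han and J. A. Wellner, Multivariate convex regression: global risk bounds and adaptation, arXiv:1601.06844 (2016).

[14] J. Jacod and M. Reiss, A remark on the rates of convergence for integrated volatility estimation in the presence of jumps, *Ann. Statist.* 42 (2014), 1131–1144.

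[15] F. John, *Plane Waves and Spherical Means Applied to Partial Differential Equations*, Interscience, 1955.

[16] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113 (1999), 221–253.

[17] M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression, *Ann. Statist.* 28 (2000), 1083–1104.

[18] A. Munk, N. Bissantz, T. Wagner and G. Freitag, On difference-based variance estimation in nonparametric regression when the covariate is high dimensional, *J. Roy. Statist. Soc. B* 67 (2005), 19–41.

[19] M. Ohtaki, Some estimators of covariance matrix in multivariate nonparametric regression and their applications, *Hiroshima Math. J.* 20 (1990), 63–91.

[20] O. H. Madrid Padilla, Variance estimation in graphs with the fused lasso, *J. Mach. Learn. Res.* 25 (2024).

[21] Y. Shen, C. Gao, D. Witten and F. Han, Optimal estimation of variance in nonparametric regression with random design, *Ann. Statist.* 48 (2020), 3589–3618.

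[22] V. Spokoiny, Variance estimation for high-dimensional regression models, *J. Multivariate Anal.* 82 (2002), 111–133.

[23] L. Wang, L. D. Brown, T. T. Cai and M. Levine, Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.* 36 (2008), 646–664.
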